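# Robust Distributed Observers for Lur'e Systems under Communication Delay – A Local Solvability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sensor network with delayed communication can robustly estimate the state of a system with continuous, non-Lipschitz scalar nonlinearities. Measurements are noise-free, the known input is arbitrary, and the estimators may be arbitrary causal maps. If the disturbance acts in all directions and the nonlinearities have linearly independent arguments, then each node tolerates either every delay or none. It tolerates every delay exactly when robust centralized estimation is possible and a static condition on its own sensors holds. For one monotone nonlinearity this condition is an explicit test. If all nodes of a strongly connected network pass the test, a design with a separable Lyapunov function attains, for small delays, every $\mathcal H_\infty$ level certified by the centralized circle criterion. For an unrestricted number of nonlinearities the condition is undecidable.

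## 1 Introduction

In distributed estimation, several nodes reconstruct a state that none of them may be able to observe alone [2], [3]. For linear systems the existence question is settled: a strongly connected network can do so whenever a central estimator with all measurements can [4], [5]. Imperfect communication changes little. Observers with delayed links are designed in [6], and in discrete time joint observability suffices even when the gaps between communications grow [7].

Nonlinear designs have been obtained under structural assumptions, e.g. in [8], [9]. The results on delay closest to ours concern globally Lipschitz systems or work on compact sets; see [10] for single observers and [11] for strongly coupled networks. The circle criterion observer of Arcak and Kokotović [12] needs no Lipschitz bound, and Wu and Allgöwer [1] proposed a distributed version of it. They gave an example in which their design with a separable Lyapunov function $\sum_k e_k^\top P_ke_k$ is infeasible, and attributed this to conservatism. Their remedy is a coupled Lyapunov function, together with an estimator that feeds the neighbours' current estimates into the nonlinearity. This presupposes instantaneous communication.

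This paper asks what any algorithm can achieve when communication takes time. The impossibility statements below assume a disturbance of full rank, linearly independent arguments of the nonlinearities, and an arbitrary known input.

- Theorem 1 gives a necessary and sufficient condition for robust estimation with delay. Besides centralized solvability, each node needs a local certificate. This certificate does not involve the graph, the delay, or the Lipschitz part of the dynamics.
- Theorem 2 gives explicit estimators for monotone nonlinearities from a separable Lyapunov function. They exchange only sampled, delayed estimates, and their delay margin is independent of the nonlinearities.
- Theorem 3 concerns one monotone non-Lipschitz nonlinearity. Whenever the design of [1] succeeds, either a separable design attains the same performance level, or some node tolerates no delay with any algorithm.
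- Theorem 4 shows that solvability with delay is undecidable in general, even when the centralized problem is trivial.

Section 2 states the problem. Section 3 describes a natural predictor and shows that the example of [1], with a disturbance of full rank, defeats every estimator with delay. The criterion is proved in Section 4. Section 5 treats design and computation, and Section 6 returns to the example.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_i$ for the columns of $B$, $H_i$ for the rows of $H$, and $\mathbf 1$ for the vector of ones. The letter $c$ denotes positive constants that may change from line to line. For a Lipschitz function $V$, let
$$D^+V(e;b)=\limsup_{s\downarrow0}\frac{V(e+sb)-V(e)}{s}.$$

### 2.1 Communication graphs

The graph has nodes $1,\dots,N$ and is directed and strongly connected. Node $k$ receives messages from the set $\mathcal N_k$. Let $(\pi_k)$ be a positive left null vector of the Laplacian, so that $\pi_k|\mathcal N_k|=\sum_{j:\,k\in\mathcal N_j}\pi_j$. Then, for all vectors $e_1,\dots,e_N$,
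$$2\sum_k\pi_k\sum_{j\in\mathcal N_k}e_k^\top(e_j-e_k)=-\sum_k\pi_k\sum_{j\in\mathcal N_k}|e_j-e_k|^2. \tag{1}$$

### 2.2 System model

The plant is
$$\dot x=f(x)+B\phi(Hx)+u+B_ww,\qquad y_k=C_kx, \tag{2}$$
with state $x\in\mathbb R^n$, known input $u\in\mathbb R^n$ and disturbance $w$. Stacking the measurements gives $y=Cx$. The map $f$ is globally Lipschitz. In [1] it is $Ax+B_\theta\theta(\widetilde Hx)$, where $\theta$ has Lipschitz constant $1/\tau$.

The nonlinearity is $\phi(z)=(\phi_1(z_1),\dots,\phi_r(z_r))^\top$ with continuous $\phi_i$. Lipschitz terms can be moved into $f$, so we take every $\phi_i$ to be not globally Lipschitz, and $B_i,H_i\neq0$. Let $\underline s_i<\overline s_i$ be the infimum and supremum of the difference quotients of $\phi_i$. Put
$$\Sigma_i=\begin{cases}[0,\infty)&\text{if only }\overline s_i\text{ is infinite},\\ (-\infty,0]&\text{if only }\underline s_i\text{ is infinite},\\ \mathbb R&\text{if both are infinite.}\end{cases}$$
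We call $\phi$ *monotone* if every $\phi_i$ is nondecreasing. In that case $\Sigma_i=[0,\infty)$.

A *trajectory* is a solution of (2) on a compact interval, with $x$ absolutely continuous, $u$ bounded and measurable, and $w\in\mathcal L_2$. Neither uniqueness nor forward completeness is required. The following assumption is used only to prove necessity.

**Assumption 1.** $\operatorname{rank}B_w=n$ and $\operatorname{rank}H=r$.

### 2.3 Problem statement

An *estimator with delay* $h\ge0$ at node $k$ is any rule that computes $\hat x_k(t)$ from the time $t$ and the following data:

- an initial guess $\hat x_0$,
- the signals $u$ and $y_k$ on $[0,t]$,
- if $t\ge h$, the whole output $y$ on $[0,t-h]$.

For $h=0$ we call it *centralized*. It is *robust* if there are $c,\alpha>0$ such that $e_k=x-\hat x_k$ satisfies
$$|e_k(t)|^2\le c\Big(\mathrm e^{-\alpha t}|x(0)-\hat x_0|^2+\int_0^t\mathrm e^{-\alpha(t-s)}|w(s)|^2ds\Big) \tag{3}$$
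for all $\hat x_0$, all $t$ and all trajectories on $[0,t]$. This is robust global exponential stability as in [13], with quadratic gains. It follows from any strict quadratic dissipation inequality, such as the one in [1].

**Problem 1.** Decide whether node $k$ has a robust estimator with delay $h>0$.

Suppose all link delays lie in $[h_1,h_2]$ with $h_1>0$. Then every deterministic protocol is an estimator with delay $h_1$. Conversely, every estimator with delay $(N-1)h_2$ can be implemented by forwarding measurements. Since the answer to Problem 1 will not depend on $h$, it settles the question for all such networks.

Following [1], and given weights $W_k\ge0$, we say that the network has *performance* $\gamma$ if, for some $c$ and all trajectories on any interval $[0,T]$,
$$\sum_k\int_0^Te_k^\top W_ke_k\,dt\le N\gamma^2\int_0^T|w|^2dt+c\,|x(0)-\hat x_0|^2. \tag{4}$$

## 3 An intuitive approach

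### 3.1 Design conditions

It is natural to run a centralized estimator on the delayed data and to bridge the last $h$ time units with a copy of the plant. For monotone $\phi$, the copy may use the local measurement inside the nonlinearity, as in [12].

Let $\mathcal P_k$ be the cone of matrices $P_k>0$ for which
$$H-\widetilde L_kC_k=-\Lambda_kB^\top P_k \tag{5}$$
holds with some $\widetilde L_k$ and some diagonal $\Lambda_k\ge0$. Up to the multiplier $\Lambda_k$, this is the equality constraint of the separable design in [1]. With $e=x-\hat x$, monotonicity and (5) give
$$B\big[\phi(Hx)-\phi\big(H\hat x+\widetilde L_k(y_k-C_k\hat x)\big)\big]=-\sum_id_i\,B_iB_i^\top P_ke \tag{6}$$
for some $d_i\ge0$ depending on $x$ and $\hat x$. The nonlinearity therefore cannot increase $e^\top P_ke$, and the prediction error grows at a bounded rate.

The next example suggests that (5) reflects more than this choice of predictor.

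### 3.2 A motivating example

The oscillator of [1] has $f(x)=Ax$ with
$$A=\begin{bmatrix}0&1&0&1&0&1\\-1&0&1&0&1&0\\0&-1&0&1&0&1\\-1&0&-1&0&1&0\\0&-1&0&-1&0&1\\-1&0&-1&0&-1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\\-1\\0\\0\end{bmatrix},$$
$H=\mathbf 1^\top$, $\phi(z)=z^{1/3}$, and $y_k=x_{k+1}-x_k$ with indices modulo 6. We take $B_w=I$, whereas [1] uses a scalar disturbance.

Let $u=0$ and $\hat x_0=0$. Since $HB=0$, the pair
$$x(t)=\tfrac{t^3}{6}\mathbf 1+\tfrac{t^2}{2}B,\qquad w(t)=\tfrac{t^2}{2}\mathbf 1-Ax(t)$$
solves (2), and $y_2=y_5=0$. For $t<h$, nodes 2 and 5 cannot distinguish it from the zero trajectory, on which (3) forces the estimate $0$. But $|x(t)|^2\ge t^4/2$, while $\int_0^t|w|^2=O(t^5)$. These two nodes therefore have no robust estimator for any $h>0$.

## 4 A local solvability criterion

A steep nonlinearity can change the difference of two trajectories almost instantly. What matters is whether the node sees the change. For $e\in X_k:=\ker C_k$, define the cone of *hidden velocities*
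$$F_k(e)=\{B\psi:\ C_kB\psi=0,\ \ \psi_i\in(H_ie)\,\Sigma_i\ \text{ for all }i\}.$$
A *certificate* for node $k$ is a globally Lipschitz function $V:X_k\to\mathbb R$ such that
$$V(0)=0,\qquad V(e)\ge|e|,\qquad D^+V(e;b)\le0\quad\text{for all }e\in X_k,\ b\in F_k(e). \tag{7}$$
This condition involves only $B$, $H$, $C_k$ and the cones $\Sigma_i$. In particular, it is the same for all monotone non-Lipschitz nonlinearities. It resembles the geometric condition of [14] for Lipschitz continuity of the Skorokhod map.

**Theorem 1 (Solvability with delay).** *Under Assumption 1, the following are equivalent for each node $k$.*

1. *Node $k$ has a robust estimator with delay $h$ for some $h>0$.*
2. *Node $k$ has a robust estimator with delay $h$ for every $h>0$.*
3. *There is a robust centralized estimator, and node $k$ has a certificate.*

*The implication from 3 to 2 does not need Assumption 1.*

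The proof uses two lemmas. The first says that every intermediate slope is available at all small scales.

**Lemma 1.** *Let $J\subset(\underline s_i,\overline s_i)$ be compact. There are $\delta_0,R>0$ such that for all $|\zeta|\le\delta_0$ and $\sigma\in J$, some $a\in[-R,R]$ satisfies $\phi_i(a+\zeta)-\phi_i(a)=\sigma\zeta$.*

*Proof.* Choose an interval $[a_0,a_0+d]$ over which the chord of $\phi_i$ has slope above $\max J$. By continuity, the same holds over $[a_0,a_0+\lfloor d/\zeta\rfloor\zeta]$ for all small $\zeta>0$. That slope is the mean of the slopes over the pieces of length $\zeta$, so one piece has slope above $\max J$. Likewise, a piece of length $\zeta$ in another fixed interval has slope below $\min J$. Now apply the intermediate value theorem in $a$. For $\zeta<0$ exchange the endpoints. The case $\zeta=0$ is trivial. ∎

Comparing two indistinguishable trajectories is a standard approach to detectability [15]. The second lemma shows that over bounded horizons this comparison is exactly the static condition (7).

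**Lemma 2.** *Consider pairs of trajectories $(x,w)$, $(x',w')$ with the same $u$ and the same $y_k$, and put $e=x-x'$. Among the following statements, (a) implies (b), and (b) implies (c). Under Assumption 1, (c) implies (a).*

*(a) Node $k$ has a certificate.*

*(b) There is $c$ such that every pair on any interval $[t_0,t_1]$ satisfies*
$$|e(t_1)|\le c\,\mathrm e^{c(t_1-t_0)}\Big(|e(t_0)|+\int_{t_0}^{t_1}|w-w'|\,dt\Big).$$

*(c) There are $c,h>0$ such that every pair on $[0,T]$ with $T<h$, $x(0)=x'(0)=0$ and $w'=0$ satisfies $|e(T)|^2\le c\int_0^T|w|^2dt$.*

*Proof.* **(a) implies (b).** The difference quotients of $\phi_i$ lie within a fixed distance of $\Sigma_i$. Hence, for almost every $t$,
$$\dot e=B\psi+g,\qquad \psi\in O:=\prod_i(H_ie)\Sigma_i,\qquad |g|\le c(|e|+|w-w'|).$$
Since $C_k\dot e=0$, we have $|C_kB\psi|\le c|g|$.

Hoffman's bound [16] states that, for a polyhedral cone $O$ and a matrix $G$, there is $c$ with $\operatorname{dist}(\psi,O\cap\ker G)\le c|G\psi|$ for all $\psi\in O$. Only finitely many cones $O$ occur here. So there is $b\in F_k(e)$ with $|\dot e-b|\le c|g|$. Wherever $e$ and $V\circ e$ are differentiable, (7) gives
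$$\tfrac{d}{dt}V(e)\le D^+V(e;b)+c|\dot e-b|\le c\,V(e)+c|w-w'|.$$
Gronwall's inequality and $|e|\le V(e)\le c|e|$ yield (b).

**(b) implies (c)** by the Cauchy–Schwarz inequality.

**(c) implies (a).** Call the segment from $e\in X_k$ to $e+B\psi$ *hidden* if $C_kB\psi=0$ and
$$\psi_i\in\big(H_i(e+sB\psi)\big)\Sigma_i\qquad\text{for all } i \text{ and all } s\in[0,1].$$
Positive multiples of hidden segments are hidden. If $b\in F_k(e)$, the segment from $e$ to $e+sb$ is hidden for small $s>0$, because $\psi_i\ne0$ forces $H_ie\neq0$.

A *chain* is a finite polygonal path in $X_k$. Its *cost* is the total length of its segments that are not hidden.

*Claim. There is $K$ such that every chain from $0$ to a point $p$ has cost at least $|p|/K$.*

Cut the chain at a vertex of largest norm and rescale. It then suffices to bound from below the cost $\varepsilon$ of a chain that starts at $0$, stays in the unit ball and ends on the unit sphere. Since $F_k(0)=\{0\}$, we have $\varepsilon>0$. We may assume $2\varepsilon<h$.

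Traverse the hidden segments at constant speeds in total time at most $\varepsilon$, and the others at unit speed. This gives a path $p:[0,T]\to X_k$ with $T\le2\varepsilon$ and
$$\dot p=BD(t)Hp+g(t),\qquad |g|\le1.$$
Here $D=\operatorname{diag}(d_i)$ has $d_i(t)\in\Sigma_i$ and is continuous on each closed segment. On hidden segments $g=0$, and on the others $D=0$.

Fix $M=\operatorname{diag}(m_i)$ with $m_i\in(\underline s_i,\overline s_i)$, independently of the chain. The values $m_i+d_i(t)$ lie in a compact subset of $(\underline s_i,\overline s_i)$. By Lemma 1 there is $\delta>0$ such that, for each $t$, some $a$ in a fixed cube makes
$$\nu:=\phi(a+\delta Hp(t))-\phi(a)-\delta(M+D(t))Hp(t)$$
vanish.

Freeze such a value of $a$ on each cell of a fine partition of the segments. Starting from $a(0)=0$, join the frozen values by short linear ramps. Off the ramps, $\nu$ is uniformly small by uniform continuity. On the ramps it is bounded. We thus obtain a Lipschitz function $a(t)$ with $\int_0^T|\nu|^2\le\delta^2\varepsilon$.

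Let $H^+$ and $B_w^+$ be right inverses, and put
$$x'=H^+a,\qquad x=x'+\delta p,\qquad u=\dot x'-f(x')-B\phi(Hx').$$
Then $x'$ is a trajectory with $w'=0$. Also, $x$ is a trajectory with the same $u$ and $y_k$, and with
$$w=B_w^+\big(\delta g-f(x)+f(x')-\delta BMHp-B\nu\big).$$
The possibly large matrix $D$ has cancelled. Since $|p|\le1$, we get $\int_0^T|w|^2\le c\,\delta^2\varepsilon$, with $c$ independent of the chain. Now (c) gives $\delta^2\le c\,\delta^2\varepsilon$, which proves the claim.

In analogy with the available storage [17], define
$$V(e)=\sup\big\{|\text{endpoint}|-K\cdot\text{cost}\ :\ \text{chains starting at }e\big\}.$$
The trivial chain gives $V(e)\ge|e|$, and the claim gives $V(0)=0$. Prepending an arbitrary segment gives $V(e')\ge V(e)-K|e-e'|$, so $V$ is finite and Lipschitz. Prepending a hidden segment shows that $V$ does not increase along it. This proves (7). ∎

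*Proof of Theorem 1.* Clearly 2 implies 1.

Assume 1. An estimator with delay is in particular a centralized one. Take a pair as in Lemma 2(c), and let $\hat x_0=0$. Node $k$ has the same data on both trajectories, and (3) applied to $x'$ forces $\hat x_k(T)=x'(T)$. Applying (3) to $x$ gives (c). So a certificate exists, and 3 holds.

Assume 3, and fix $h>0$. At time $t$, put $t_0=\max(0,t-h)$. Let $\xi$ be the centralized estimate of $x(t_0)$ if $t\ge h$, and let $\xi=\hat x_0$ otherwise. Node $k$ can compute $\xi$. As in moving horizon estimation [13], it considers
$$J=|x'(t_0)-\xi|^2+\int_{t_0}^t|w'|^2ds$$
over all trajectories $(x',w')$ on $[t_0,t]$ with the observed $u$ and $y_k$.

The true trajectory is a competitor. Call its value $J_0$. By Lemma 2(b), every competitor satisfies $|x(t)-x'(t)|^2\le c(J_0+J)$, where $c$ depends on $h$ but not on $t$. The endpoints of a minimizing sequence are therefore bounded. Let $\hat x_k(t)$ be an accumulation point of them. Then $|e_k(t)|^2\le2cJ_0$. By robustness of the centralized estimator, $J_0$ is at most a constant times the right side of (3). ∎

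**Remark 1.** The obstruction need not disappear if nonlinear gains are allowed in (3). For $\phi_i(z)=z^3$, chords of width $\zeta$ take every slope in $[\zeta^2/4,\infty)$. The construction in Lemma 2 then works for any prescribed $\delta$, with $M$ depending on $\delta$. Without a certificate, $\varepsilon$ can be arbitrarily small. So under Assumption 1, and for suitable inputs, disturbances of arbitrarily small energy cause arbitrarily large errors.

**Remark 2.** With $C_k=0$, Theorem 1 characterizes the existence of a single robust observer whose measurements are all delayed.

For one monotone nonlinearity, the condition of Section 3.1 is exact.

**Corollary 1.** *Let $r=1$ and let $\phi$ be monotone. Node $k$ has a certificate if and only if $\mathcal P_k\neq\emptyset$. This holds if and only if*
$$C_kB\ne0\quad\text{or}\quad HB<0\quad\text{or}\quad\ker C_k\subset\ker H. \tag{8}$$

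*Proof.* Suppose (8) holds. In the third case, (5) holds with $\Lambda_k=0$ and any $P_k$. In the first two cases, choose $\widetilde L_k$ so that $E=H-\widetilde L_kC_k$ has $EB<0$. Then
$$P_k=I-\frac{BB^\top}{|B|^2}-\frac{E^\top E}{EB}$$
is positive definite and satisfies $B^\top P_k=-E$.

If $P_k\in\mathcal P_k$, then (5) gives $e^\top P_kb\le0$ for $e\in X_k$ and $b\in F_k(e)$. So a multiple of $(e^\top P_ke)^{1/2}$ is a certificate.

If (8) fails, pick $e\in X_k$ with $He>0$. Then $B\in F_k(e+sB)$ for all $s\ge0$. A certificate would give $|e+sB|\le V(e)$ for all such $s$, which is impossible. ∎

## 5 Distributed estimator design

The estimator of Theorem 1 forwards measurement histories and solves an optimization problem. For monotone $\phi$, we now give estimators of order $n$ that exchange only their estimates.

### 5.1 Estimator setup

We use the simpler of the two structures in [1], with time-stamped messages:
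$$\begin{aligned}\dot{\hat x}_k={}&f(\hat x_k)+B\phi\big(H\hat x_k+\widetilde L_k(y_k-C_k\hat x_k)\big)+u+L_k(y_k-C_k\hat x_k)\\&+K_k\sum_{j\in\mathcal N_k}\big(\hat x_j(t_{kj})-\hat x_k(t_{kj})\big),\qquad \hat x_k(0)=\hat x_0.\end{aligned} \tag{9}$$
The time stamps $t_{kj}=t_{kj}(t)\in[\max(0,t-h),t]$ are arbitrary measurable functions. This covers varying delays, asynchronous sampling and bounded runs of lost packets.

Put $W=\frac1N\sum_kW_k$. The design condition on a matrix $P$ is that, for some $\epsilon>0$,
$$2v^\top P\big(f(x)-f(x-v)\big)+v^\top Wv+\gamma^{-2}|B_w^\top Pv|^2\le-\epsilon|v|^2 \tag{10}$$
for all $x\in\mathbb R^n$ and $v\in\ker C$. It depends only on the restriction of $P$ to $\ker C$. Since $f$ is Lipschitz, it survives small changes of $P$ and $\gamma$.

### 5.2 Filter gains design

**Theorem 2 (Delay margin).** *Let $\phi$ be monotone. Let $P_k\in\mathcal P_k$, with $\widetilde L_k$ as in (5), and suppose that $P=\sum_kP_k$ satisfies (10). Put*
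$$L_k=\kappa P_k^{-1}C_k^\top,\qquad K_k=\kappa\pi_kP_k^{-1}.$$
*For every sufficiently large $\kappa$ there is $h^*>0$ such that, for $h\le h^*$, the estimators (9) satisfy (3) and (4). The threshold for $\kappa$, the margin $h^*$ and the constants in (3) and (4) do not depend on $\phi$.*

Delay arguments usually bound $\dot e$ pointwise, which is impossible here uniformly in $\phi$. We bound the length of the error path instead. The next lemma is a continuous-time form of the known absolute convergence of relaxed projections [18]. We include a proof.

**Lemma 3.** *Let $b_1,\dots,b_r$ be vectors in a Euclidean space. There is $c$ with the following property. Suppose $e$ is absolutely continuous and*
$$\dot e=-\sum_id_i(t)z_ib_i+g,\qquad z_i=\langle b_i,e\rangle,\qquad d_i\ge0,$$
*with $g$ and all $d_iz_i$ integrable. Then*
$$\int_s^t|\dot e|\le c\Big(\max_i|z_i(s)|+\int_s^t|g|\Big).$$

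*Proof.* We may assume $|b_i|=1$. We use induction on $r$, the case $r=0$ being trivial.

Truncate the $d_i$ and move the excess into $g$. By dominated convergence, it suffices to treat bounded $d_i$. The equation is then linear, so variation of constants and Fubini's theorem reduce the claim to $g=0$. The component of $e$ orthogonal to all $b_i$ is constant and can be dropped. Then $\mu:=\max_i|z_i|\ge\beta|e|$ for a fixed $\beta>0$, and
$$\tfrac d{dt}|e|^2=-2\sum_id_iz_i^2.$$

Let $c'\ge1$ be a valid constant for all proper subfamilies of the $b_i$, and put $\vartheta=1/(4c')$. We divide time into stages.

Suppose a stage starts at time $s$ with $e(s)\ne0$. One of the $r$ intervals $(\vartheta^{l+1}\mu(s),\vartheta^l\mu(s))$, $0\le l<r$, contains none of the numbers $|z_i(s)|$. For this $l$, put
$$\varepsilon=\vartheta^l\mu(s),\qquad S=\{i:|z_i(s)|\le\vartheta\varepsilon\}.$$
The set $S$ is a proper subset of the indices. End the stage at the time $s'$ when the path has travelled length $\varepsilon/2$.

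During the stage, $|z_i|\ge\varepsilon/2$ for $i\notin S$. With $\Delta=|e(s)|^2-|e(s')|^2$, it follows that
$$\sum_{i\notin S}\int_s^{s'}|d_iz_i|\le\Delta/\varepsilon.$$
Treat these terms as forcing and apply the induction hypothesis to $S$. This gives $\varepsilon/2\le c'(\vartheta\varepsilon+\Delta/\varepsilon)$, so
$$\Delta\ge\vartheta\varepsilon^2\ge\vartheta^{2r-1}\beta^2|e(s)|^2.$$

Each completed stage thus reduces $|e|$ by a fixed factor. Each stage, completed or not, has length at most half the initial value of $|e|$. If the stages accumulate, $e$ has reached $0$ and stays there. Summing the geometric series proves the lemma. ∎

*Proof of Theorem 2.* Solutions of (9) exist locally by Carathéodory's theorem. The bounds below hold for every solution, and so exclude escape while the plant trajectory exists.

Let $e=(e_1,\dots,e_N)$ and $\rho(t)=\int_{\max(0,t-h)}^t|\dot e|$, so that $|e(t_{kj})-e(t)|\le\rho(t)$. By (6),
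$$\dot e_k=-\sum_id_{ki}B_iB_i^\top P_ke_k+g_k,\qquad d_{ki}\ge0, \tag{11}$$
where
$$g_k=f(x)-f(x-e_k)+B_ww-L_kC_ke_k+K_k\sum_{j\in\mathcal N_k}(e_j-e_k)(t_{kj}).$$

**Step 1: dissipation.** Choose $\gamma_1<\gamma$ for which (10) still holds, with a smaller $\epsilon$. Define
$$\Psi=\sum_k\Big[2e_k^\top P_k\big(f(x)-f(x-e_k)\big)+\tfrac1Ne_k^\top W_ke_k\Big]+\gamma_1^{-2}\Big|B_w^\top\sum_kP_ke_k\Big|^2,$$
$$Q=2\sum_k|C_ke_k|^2+\sum_k\pi_k\sum_{j\in\mathcal N_k}|e_j-e_k|^2.$$
For $V=\sum_ke_k^\top P_ke_k$, equations (1) and (11) give
$$\dot V+\tfrac1N\sum_ke_k^\top W_ke_k\le\Psi-\kappa Q+\gamma_1^2|w|^2+c\kappa|e|\rho.$$

The kernel of $Q$ is $\{\mathbf 1\otimes v:v\in\ker C\}$. Write $e=\mathbf 1\otimes v+\tilde e$ with $\tilde e$ orthogonal to this kernel. Then $Q\ge|\tilde e|^2/c$. By (10) and the Lipschitz property of $f$,
$$\Psi\le-\epsilon|v|^2+c|\tilde e|(|v|+|\tilde e|).$$
So for large $\kappa$, the difference $\Psi-\kappa Q$ is at most a negative multiple of $|e|^2$. Fix such a $\kappa$. By Young's inequality, there is $\eta>0$ with
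$$\dot V+\tfrac1N\sum_ke_k^\top W_ke_k\le\gamma^2|w|^2-2\eta(|e|^2+|w|^2)+c\rho^2. \tag{12}$$

**Step 2: the delay term.** Let $h\le1$, and intersect all intervals below with $[0,T]$. Put $G=|e|+|w|+\rho$, so that $|g_k|\le cG$. Apply Lemma 3 to (11) in the inner product defined by $P_k$. Summing over $k$ gives
$$\int_s^t|\dot e|\le c\Big(|e(s)|+\int_s^tG\Big). \tag{13}$$

For integers $0\le m\le T$, let $\ell_m=\int_{m-1}^{m+1}|\dot e|$. On $[m,m+1]$ we have $\rho\le\ell_m$. Fubini's theorem gives $\int_m^{m+1}\rho\le h\ell_m$. Hence $\int_m^{m+1}\rho^2\le h\ell_m^2$.

For $m\ge2$, averaging (13) over $s\in[m-2,m-1]$ gives $\ell_m^2\le c\int_{m-2}^{m+1}G^2$. For $m\le1$, taking $s=0$ gives the same bound with an added term $c|e(0)|^2$. Summing, for $0\le\alpha\le1$,
$$\int_0^T\mathrm e^{\alpha t}\rho^2\le ch\Big(|e(0)|^2+\int_0^T\mathrm e^{\alpha t}\big(|e|^2+|w|^2+\rho^2\big)\Big). \tag{14}$$
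For small $h$, the term $\rho^2$ on the right can be absorbed on the left.

**Step 3: conclusion.** Take $\alpha\in[0,1]$ with $\alpha V\le\eta|e|^2$. Multiply (12) by $\mathrm e^{\alpha t}$, integrate, and use (14). For small $h$,
$$\mathrm e^{\alpha T}V(T)+\tfrac1N\sum_k\int_0^T\mathrm e^{\alpha t}e_k^\top W_ke_k\le c|e(0)|^2+\gamma^2\int_0^T\mathrm e^{\alpha t}|w|^2.$$
A positive $\alpha$ gives (3), and $\alpha=0$ gives (4). No constant depended on $\phi$. ∎

We say that the *centralized circle criterion holds at level* $\gamma$ if some $P>0$ satisfies (10) and
$$H-\widetilde LC=-\Lambda B^\top P \tag{15}$$
for some $\widetilde L$ and some diagonal $\Lambda>0$.

The conditions of [1, Theorem 3] imply this criterion at the same level. To see it, let $\mathbf P$ be the coupled Lyapunov matrix of that theorem, and put $P=\frac1N(\mathbf 1\otimes I)^\top\mathbf P(\mathbf 1\otimes I)$. Summing the equality constraints gives (15) with $\Lambda=I$. Summing the matrix inequalities at $e_1=\dots=e_N=v\in\ker C$ and maximizing over $w$ gives (10).

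**Theorem 3 (One nonlinearity).** *Let $r=1$, let $\phi$ be monotone and not globally Lipschitz, and let the centralized circle criterion hold at level $\gamma$.*

1. *If every node satisfies (8), the hypotheses of Theorem 2 can be met with the same $\gamma$.*
2. *If node $k$ violates (8), it has no robust estimator with any positive delay, for any disturbance matrix of rank $n$.*

*Proof.* Part 2 follows from Theorem 1 and Corollary 1. For part 1, write $\Lambda=\lambda$ and distinguish two cases.

**Case 1: $C_kB\ne0$ for some $k$.** Put $a=\mu C_k^\top C_kB-C^\top\widetilde L^\top/\lambda$, with $\mu$ so large that $a^\top B>0$. Let
$$P_k=P+\frac{aa^\top}{a^\top B}.$$
This matrix is positive definite and agrees with $P$ on $\ker C$. By (15),
$$H+\lambda B^\top P_k=\lambda\mu(C_kB)^\top C_k,$$
so $P_k\in\mathcal P_k$. The other cones $\mathcal P_j$ are nonempty by Corollary 1. Choose their elements so small that the sum still satisfies (10).

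**Case 2: $CB=0$.** Write $\widetilde LC=\sum_k\widetilde L^{(k)}C_k$, and put $a_k^\top=(N\widetilde L^{(k)}C_k-\widetilde LC)/\lambda$. These rows sum to zero and vanish on $\ker C$, which contains $B$. Define
$$NP_k=P+\frac{Ba_k^\top+a_kB^\top}{|B|^2}+\mu C^\top C.$$
On $\ker C$ this quadratic form equals that of $P$. By Finsler's lemma it is therefore positive definite for large $\mu$. Also $H+\lambda NB^\top P_k=N\widetilde L^{(k)}C_k$, so $P_k\in\mathcal P_k$. Finally, $\sum_kP_k=P+\mu C^\top C$ satisfies (10). ∎

### 5.3 Numerical calculation

For the model of [1], condition (10) follows from
$$2v^\top PAv+|\widetilde Hv|^2+\tau^{-2}|B_\theta^\top Pv|^2+v^\top Wv+\gamma^{-2}|B_w^\top Pv|^2<0$$
for $0\ne v\in\ker C$. After a Schur complement this is an LMI in $P=\sum_kP_k$. For $\Lambda_k>0$, equation (5) is linear in $P_k$, $\Lambda_k^{-1}$ and $\Lambda_k^{-1}\widetilde L_k$. These design conditions are therefore convex and do not involve the graph.

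With several nonlinearities, no computable test is exact in general.

**Theorem 4 (Undecidability).** *Consider plants with $f=0$, $\phi_i(z)=z^3$, $B_w=I$, two nodes, $C_2=I$, and rational matrices $B,H,C_1$ of arbitrary size with $\operatorname{rank}H=r$. No algorithm decides whether node 1 has a robust estimator with positive delay.*

*Proof.* The estimate $y_2$ is exact. By Theorem 1, the question is therefore whether node 1 has a certificate.

It is undecidable whether all products of given matrices $M_1,\dots,M_m\in\mathbb Q^{d\times d}$ with nonnegative entries are bounded [19]; see also [20, Chapter 2]. We reduce from this problem.

**Construction.** Let $\xi=(\xi_0,\dots,\xi_{m+1})$ consist of $m+2$ *registers* in $\mathbb R^d$. A *transfer* $(\sigma,\sigma',M)$ has a source register, a target register and a matrix. The transfers are
$$(0,a,I),\qquad(a,m+1,M_a),\qquad(m+1,0,I),\qquad a=1,\dots,m.$$

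A *rule* $j$ consists of a transfer and an index $i\le d$. Its direction $b_j$ has $-1$ in coordinate $i$ of the source, the $i$-th column of $M$ in the target, and zeros elsewhere.

The rule is *enabled* at $\xi$ if coordinate $i$ of the source is positive and all coordinates outside the source and target are negative. Write these conditions as $G_{jl}\xi>0$ for $l=0,\dots,md$, and stack all the rows $G_{jl}$ into a matrix $G$.

Use one nonlinearity for each pair $(j,l)$. With $x=(\xi,\eta)$ and $\eta\in\mathbb R^r$, set
$$C_1x=\eta,\qquad Hx=G\xi+\eta,\qquad B\psi=\Big(\sum_jb_j\psi_{j0},\ (\psi_{jl}-\psi_{j0})_{j,l}\Big).$$
Then $H$ has rank $r$, and $X_1$ is the $\xi$-space. Moreover, $C_1B\psi=0$ means that $\psi_{jl}$ does not depend on $l$. Hence $F_1(\xi)$ is the convex cone generated by the $b_j$ of the rules enabled at $\xi$ and the $-b_j$ of the rules enabled at $-\xi$.

**A certificate implies bounded products.** Let $\xi\ge0$ be supported on the source and target of rule $j$, and let $t$ be its $i$-th source coordinate. Replace all coordinates of the other registers by $-\delta<0$. The rule is then enabled until that source coordinate is used up. Letting $\delta\to0$ gives $V(\xi+tb_j)\le V(\xi)$.

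Doing this for every $i$ empties the source. Three transfers thus turn $(p,0,\dots,0)$ into $(M_ap,0,\dots,0)$ without increasing $V$. So $|\Pi p|\le V(p,0,\dots,0)$ for every product $\Pi$ and every $p\ge0$.

**Bounded products imply a certificate.** Let $\|p\|=\sup_\Pi|\Pi p|$, where the identity counts as a product. This norm is monotone on the nonnegative orthant, and $\|M_ap\|\le\|p\|$. For $\xi\ge0$, put
$$U(\xi)=\max_{(\sigma,\sigma',M)}\|M\xi_\sigma+\xi_{\sigma'}\|.$$
Every register is a target, and no two transfers join the same pair of registers. So if $\xi$ is supported on the source and target of one transfer, then
$$U(\xi)=\max\big(\|\xi_\sigma\|,\ \|M\xi_\sigma+\xi_{\sigma'}\|\big). \tag{16}$$

Let $\xi^\pm$ be the positive and negative parts of $\xi$. Since $U$ is monotone, sublinear and positive away from $0$, the function $V(\xi)=\max(U(\xi^+),U(\xi^-))$ is a norm.

Move a short distance along an enabled rule. No coordinate of $\xi^-$ increases. The part $\xi^+$ stays supported on the source and target, and no coordinate of $\xi_\sigma^+$ or of $M\xi_\sigma^++\xi_{\sigma'}^+$ increases. By (16), $D^+V(\xi;b_j)\le0$.

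The rules enabled at $-\xi$ follow by symmetry. Directional derivatives of a norm are sublinear, so the inequality holds on all of $F_1(\xi)$. A multiple of $V$ is a certificate. ∎

## 6 Example

We return to Section 3.2, where $\ker C=\operatorname{span}\mathbf 1$. Since $\mathbf 1^\top(\mathbf 1-B)>0$, there is $P>0$ with $P\mathbf 1=\mathbf 1-B$. Then $\mathbf 1^\top PA\mathbf 1=-4$ and $(H+3B^\top P)\mathbf 1=0$. After scaling $P$, the centralized circle criterion holds for large $\gamma$. Theorem 2 with a single node gives a robust centralized estimator.

We have $HB=0$, $H\mathbf 1\ne0$ and $CB=(-1,0,-1,1,0,1)^\top$. By Theorem 1 and Corollary 1, nodes 1, 3, 4 and 6 tolerate every delay, while nodes 2 and 5 tolerate none.

At node 2, even the integral bound (4) fails when $W_2>0$. Let $Z$ be the periodic solution of $\ddot Z=-4Z^{1/3}$ with $Z(0)=1$ and $\dot Z(0)=0$. For $\delta>0$, put $\sigma(t)=\frac{\delta^3}4(1-Z(t/\delta))$. Since $HAB=-4$ and $C_2AB=0$, the pair
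$$x=\tfrac{\delta^3}6\mathbf 1+\dot\sigma B+\sigma AB,\qquad w=-\tfrac{\delta^3}6A\mathbf 1-\sigma A^2B$$
is a trajectory with $u=0$ and $y_2=0$.

With $\hat x_0=0$, the bound (4) on the zero trajectory forces $\hat x_2=0$ almost everywhere on $[0,h)$. As $\delta\to0$, the integral $\int_0^h|x|^2$ is of order $\delta^4$, while $|x(0)|^2+\int_0^h|w|^2=O(\delta^6)$. No finite $\gamma$ is possible.

Now give nodes 2 and 5 their own copies of the sensor $y_1$. The network as a whole gains no information, but every node now satisfies (8). By Theorem 3, the estimators (9) attain every level of the centralized circle criterion, each with a positive delay margin.

## 7 Conclusion

For non-Lipschitz plants, centralized solvability and a connected network do not guarantee robust estimation once communication is delayed. Under Assumption 1, the missing requirement is exactly one static certificate per node. For a single monotone nonlinearity, this requirement coincides with the equality constraint of the separable circle criterion design, taken with a multiplier.

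The necessity results concern the pointwise bound (3) and allow arbitrary known inputs. We have not characterized solvability for disturbances of low rank, for noisy measurements, or for the integral bound (4) alone. For several nonlinearities, the design conditions of Theorem 2 are only sufficient.

## References

[1] J. Wu and F. Allgöwer. Distributed nonlinear observer with robust performance – a circle criterion approach. arXiv:1604.03014, 2016.

[2] R. Olfati-Saber. Distributed Kalman filtering for sensor networks. *Proc. IEEE CDC*, 2007.

[3] V. Ugrinovskii. Distributed robust filtering with $H_\infty$ consensus of estimates. *Automatica*, 47, 2011.

[4] S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. *IEEE Trans. Automat. Control*, 62, 2017.

[5] L. Wang and A. S. Morse. A distributed observer for a time-invariant linear system. arXiv:1609.05800.

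[6] H. Silm, R. Ushirobira, D. Efimov, E. Fridman, J.-P. Richard and W. Michiels. Distributed observers with time-varying delays. *IEEE Trans. Automat. Control*, 66, 2021.

[7] A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram. Distributed state estimation over time-varying graphs: exploiting the age-of-information. arXiv:2001.07006.

[8] S. Battilotti and M. Mekhail. Distributed estimation for nonlinear systems. *Automatica*, 107, 2019.

[9] Y. Wu, A. Isidori and R. Lu. On the design of distributed observers for nonlinear systems. *IEEE Trans. Automat. Control*, 67, 2022.

[10] T. Ahmed-Ali, I. Karafyllis and F. Lamnabhi-Lagarrigue. Global exponential sampled-data observers for nonlinear systems with delayed measurements. arXiv:1207.1061.

[11] S. Jeong, J. G. Lee and H. Shim. Emergent behavior is robust to communication delays at the cost of slower system evolution. arXiv:2608.09038.

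[12] M. Arcak and P. Kokotović. Nonlinear observers: a circle criterion design and robustness analysis. *Automatica*, 37, 2001.

[13] J. D. Schiller and M. A. Müller. Robust stability of moving horizon estimation for continuous-time systems. arXiv:2305.06614.

[14] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.*, 35, 1991.

[15] E. D. Sontag and Y. Wang. Output-to-state stability and detectability of nonlinear systems. *Systems Control Lett.*, 29, 1997.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[17] J. C. Willems. Dissipative dynamical systems, Part I: general theory. *Arch. Rational Mech. Anal.*, 45, 1972.

[18] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

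[19] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 41:135–140, 2000.

[20] R. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
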